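\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\theoremstyle{plain}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{\bfseries When do different variants estimate the same effect in Mendelian randomization with a nonlinear dose-response?}
\author{Claude}
\date{Autonomous unpublished manuscript}

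\begin{document}
\maketitle

\begin{abstract}
\noindent When the dose-response is nonlinear, each variant's Wald ratio averages the causal slope with its own weights, and recent work concludes that pooled Mendelian randomization estimates lack a stable meaning. We show that the weights of different variants constrain one another. Suppose that the within-genotype rank of exposure is a control function for each variant, as it is under rank preservation, and that every dose is affected by some variant. Then there is a single scale on which all variants act additively, up to an error the size of one variant's effect. It follows that, for valid variants, the vector of outcome associations is nearly proportional to the vector of exposure associations, however nonlinear or heterogeneous the causal effect. The Euclidean error is at most 16 times the largest single-variant effect times the range of the causal slope, for any number of variants. This order is sharp, and the common ratio is a convex average of individual slopes. We then drop the control function. For an arbitrary polygenic first stage, we show that differences in shape between the weights are determined by the association that stratification induces between independent variants. This bounds the disagreement among valid variants by the extent to which they reorder individuals, and makes variant-wise rank preservation refutable from exposure summary statistics.
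\end{abstract}

\section{Introduction}

Two-sample Mendelian randomization combines the Wald ratios of many genetic variants into one causal estimate. Inverse-variance weighting, MR-Egger, the weighted median and the usual heterogeneity tests~\cite{Burgess2013,Bowden2015,Bowden2016} all presume that valid variants share an estimand. Hartwig, Davies and Davey Smith~\cite{Hartwig2026} call this \emph{summary-level homogeneity}. They prove it when individual effects are linear and uncorrelated with instrument strength, and note that their argument does not survive nonlinearity.

Tchetgen Tchetgen~\cite{TT2026} studies the nonlinear case under either of two conditions: no unmeasured common effect modifier, or an exposure control function. Under each, a variant's ratio is a weighted average of causal slopes, as in~\cite{AGI2000}, and the weights are specific to the variant. He concludes, under both conditions, that the pooled estimand depends on the choice of variants and that nonlinearity is mistaken for pleiotropy. His exception is a ``benign case'' in which each variant moves everyone's exposure by the same amount.

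That analysis takes the variants one at a time. We ask what happens when a control function must work for many variants acting on the same exposure. For one variant, the assumption allows any continuous distributions of exposure at the three genotypes. For several, the transformations of exposure produced by different variants must commute, and we show that this leaves only the benign case, on an unknown scale and up to a small error. Approximate summary-level homogeneity follows for every dose-response with bounded slope. We then prove an inequality that requires no control function and quantifies how homogeneity degrades as rank preservation fails.

Several lines of work are related. Kasy~\cite{Kasy2011} showed that control functions essentially require one-dimensional first-stage heterogeneity. Mogstad, Torgovitsky and Walters~\cite{MTW2021} showed, for a binary exposure, that monotonicity becomes very restrictive with several instruments. Baseline covariates have been used to test rank similarity~\cite{DongShen2018,Frandsen2018} and as negative controls for stratified Mendelian randomization~\cite{Hamilton2024}; here the other variants play that role. Dai et al.~\cite{Dai2024} assume a first stage that is additive after transformation, which we derive. The idea that ordinal conditions can force an additive scale comes from conjoint measurement~\cite{LuceTukey1964} and has been applied to epistasis~\cite{Sverdlov2017}. Our tools are Poincar\'e's translation number, H\"older's theorem~\cite{Ghys2001} and the proportionality of regression coefficients in single-index models~\cite{LiDuan1989}, for which Goldstein and Wei~\cite{GoldsteinWei2019} gave non-Gaussian error bounds by Stein's method. The Appendix contains all proofs.

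\section{Summary statistics for many variants}
\label{sec:setting}

Let $G=(G_1,\dots,G_L)$ be independent variants, each taking the values $0,1,2$ with positive probability. Write $G_{-j}$ for all variants but the $j$th, and $X_j$ for $G_j$ standardized to mean zero and variance one. The exposure $A$ takes values in an open interval $I$, on which $F(a\mid z)=\pr(A\le a\mid G=z)$ is continuous and strictly increasing for each genotype vector $z$. The unmeasured confounders $U$ are independent of $G$ and may have any dimension. The exposure and the outcome $Y$ have finite variances, and
\begin{equation}\label{eq:model}
\E(Y\mid A,U,G)=h(A,U)+d(G).
\end{equation}
Here $h(a,u)$ is the causal dose-response in stratum $u$, with slope $h'(a,u)$ continuous in $a$, and $d$ collects pleiotropic effects. Variant $j$ is valid if $d$ does not depend on $G_j$. Define the vectors
\[
\Gamma=\cov(X,Y),\quad \gamma=\cov(X,A),\quad \alpha=\cov\{X,d(G)\},\quad g(a)=\cov\{X,\ind(A>a)\}.
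\]
The Wald ratio of variant $j$ is $\theta_j=\Gamma_j/\gamma_j$, and $g_j$ is its weight function in the sense of~\cite{TT2026}. Summary-level homogeneity states that $\Gamma=\theta\gamma+\alpha$ for a causal parameter $\theta$.

Let $F_j(a\mid k)$ and $Q_j(t\mid k)$ be the distribution and quantile functions of $A$ given $G_j=k$. The largest effect of a single variant on a quantile of exposure is
\begin{equation}\label{eq:eps}
\eps=\max_{j,k,l}\ \sup_{0<t<1}|Q_j(t\mid k)-Q_j(t\mid l)|,
\end{equation}
which we take to be finite wherever it appears. Our bounds hold for every $L$. They are informative for a polygenic exposure, meaning that $\eps$ is small relative to the Euclidean norm $\|\gamma\|$. The leading case has $\eps$ of order $L^{-1/2}$ and $\|\gamma\|$ of order one.

\section{What the ratios estimate when each variant has a control function}

\subsection{Two conditions on the first stage}

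The control function of Imbens and Newey~\cite{ImbensNewey2009} for variant $j$ is the within-genotype rank $T_j=F_j(A\mid G_j)$. It is always uniform and independent of $G_j$. It is useful when stratifying on it leaves the variant independent of the other causes of exposure, and those causes include the other variants.

\begin{condition}[A control function for each variant]\label{cond:cf}
For every $j$, $\ G_j\indep(U,G_{-j})\mid T_j$.
\end{condition}

\begin{condition}[No barrier]\label{cond:bar}
For every $a\in I$, there is a variant $j$ for which $F_j(a\mid k)$ depends on $k$.
\end{condition}

\noindent Condition~\ref{cond:bar} is a relevance condition. It holds if $g(a)\ne0$ at every dose, and so it holds if just one variant raises every quantile of exposure. Different variants may serve at different doses, and distribution functions may cross.

\paragraph{Examples and scope.} Condition~\ref{cond:cf} holds if each variant follows a structural triangular model, in which $A$ is a function of $G_j$ and a scalar $\eta_j$, strictly increasing in $\eta_j$, with $(\eta_j,U,G_{-j})\indep G_j$. This includes location and location--scale models, and the model may differ from variant to variant. It is the rank-preserving assumption of the doubly ranked method~\cite{Tian2023}, made for each variant. Condition~\ref{cond:cf} also holds if $T_j$ is an exposure control function in the sense of~\cite{TT2026} for every outcome for which $G_j$ is a valid instrument, because any function of $(U,G_{-j})$ is such an outcome. It is stronger than the same assumption for one particular outcome, which is automatic when that outcome is unconfounded. It is also stronger than a joint control function $F(A\mid G)$, which is compatible with any distribution of $(G,A)$.

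\subsection{Control functions force an additive scale}

Let $\phi_{jk}(a)=Q_j\{F_j(a\mid0)\mid k\}$. This map sends an exposure at genotype $0$ to the exposure of equal rank at genotype $k$.

\begin{result}\label{res:scale}
(i) Under Condition~\ref{cond:cf}, $\phi_{jk}\circ\phi_{il}=\phi_{il}\circ\phi_{jk}$ whenever $i\ne j$. (ii) If Condition~\ref{cond:bar} also holds, there are an increasing bijection $\tau:I\to\R$, functions $b_1,\dots,b_L$ and a variable $V$ with $(V,U)\indep G$ such that
\begin{equation}\label{eq:scale}
\Bigl|A-\tau^{-1}\Bigl\{V+\sum_{j=1}^Lb_j(G_j)\Bigr\}\Bigr|\le2\eps .
\end{equation}
The functions $\tau$ and $b_j$ can be constructed from the $L$ bivariate distributions of $(A,G_j)$.
\end{result}

\noindent The error in \eqref{eq:scale} does not accumulate over variants, and no differentiability of the first stage is needed (Appendix~A).

Part (i) already excludes natural combinations. Suppose that $F_j(\cdot\mid0)$ and $F_j(\cdot\mid1)$ meet at exactly one dose $a^*$, as for a variance locus with a location--scale effect. Then $a^*$ is the only fixed point of $\phi_{j1}$, so every map that commutes with $\phi_{j1}$ fixes $a^*$. Every other variant must therefore have zero weight there. A variance locus and a variant that shifts the whole distribution can each satisfy the triangular model, but they cannot both do so for the same exposure.

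Stratified analyses usually take a continuous score as the instrument. For scores, additivity is exact.

\begin{proposition}\label{prop:scores}
Let $Z_1,Z_2$ be independent scores, each with a positive density on an open interval. Suppose that $F(a\mid z_1,z_2)$ is jointly continuous and strictly increasing in $a\in I$, and that each $\pr(A\le a\mid Z_j=z)$ is strictly decreasing in $z$. Then Condition~\ref{cond:cf} holds for both scores if and only if
\[
\tau(A)=\mu_1(Z_1)+\mu_2(Z_2)+V,\qquad (V,U)\indep(Z_1,Z_2),
\]
for some increasing bijection $\tau:I\to\R$ and functions $\mu_1,\mu_2$.
\end{proposition}

\subsection{One estimand for all variants}

We now state the main result.

\begin{result}\label{res:main}
Assume \eqref{eq:model} and Conditions~\ref{cond:cf} and~\ref{cond:bar}. There is a probability measure $\pi$, determined by the distribution of $(G,A,U)$, with the following property. For every dose-response whose slopes $h'(a,u)$ lie in an interval of length $\Delta$,
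\begin{equation}\label{eq:main}
\|\Gamma-\theta\gamma-\alpha\|\le16\,\Delta\,\eps,\qquad \theta=\int h'(a,u)\dd\pi(a,u).
\end{equation}
The order $\Delta\eps$ cannot be improved by any choice of $\theta$, even as $L\to\infty$.
\end{result}

\noindent The left side of \eqref{eq:main} combines the discrepancies of all $L$ variants, while the right side involves the effect of only one. No linearity is assumed, and $U$ may modify the causal slope arbitrarily within the stated range. The measure $\pi$ is the same for all outcomes. Up to a smoothing described in Appendix~B, $\theta$ is the change in mean outcome, per unit change in mean exposure, when everyone receives the same small shift on the scale $\tau$.

\paragraph{Barriers are the only exception.} If Condition~\ref{cond:bar} fails, the doses at which it fails cut $I$ into intervals $J$ that genotype cannot move anyone into or out of. Then \eqref{eq:main} holds with $\theta\gamma$ replaced by $\sum_J\theta_J\cov\{X,A\ind(A\in J)\}$, with one average slope $\theta_J$ per interval (Appendix~B). Under Condition~\ref{cond:cf}, polygenic sets of low-dose and high-dose variants can thus have materially different estimands only if a barrier separates them.

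\paragraph{A latent trait suffices.} Suppose the two conditions hold for an unobserved trait, such as a liability to drink, and that both the measured exposure and the outcome satisfy \eqref{eq:model} with that trait in place of $A$, with bounded slopes and no direct genetic effect on exposure. Applying Result~\ref{res:main} twice shows that $\gamma$ and $\Gamma-\alpha$ lie within $O(\eps)$ of the same line. The conclusion therefore tolerates measurement error and any environment that amplifies or suppresses the expression of the trait, although the measured exposure need not then preserve ranks.

\section{Consequences for pooled and robust estimators}
\label{sec:pipeline}

Put $\delta=16\Delta\eps$. Let the analyst choose any subset $\cS$ of the variants with $\gamma_j\ne0$, and write $\gamma_{\cS}$ for the corresponding subvector. The following statements concern population values; details are in Appendix~C.

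If the chosen variants are valid, the \emph{inverse-variance weighted} estimand satisfies
\begin{equation}\label{eq:ivw}
|\theta_{\mathrm{IVW}}(\cS)-\theta|\le\delta/\|\gamma_{\cS}\|.
\end{equation}
The target $\theta$ does not depend on $\cS$. Two analysts who use disjoint sets of $m$ variants, each with an effect of order $\eps$, have estimands that differ by $O(\Delta m^{-1/2})$.

The \emph{weighted median} recovers its guarantee. If valid variants carry a share $q>1/2$ of the weight, its estimand is within $\delta/\{\|\gamma_{\cS}\|(q-1/2)^{1/2}\}$ of $\theta$, whatever the pleiotropic effects of the rest.

The \emph{MR-Egger} slope equals $\theta$, plus the pleiotropic term that it has in the linear model, plus an error of at most $\delta/\|\gamma_{\cS}^\perp\|$. Here $\gamma_{\cS}^\perp$ is the residual of $\gamma_{\cS}$ after fitting the intercept.

With valid variants and an outcome sample of size $n$, \emph{Cochran's $Q$} has noncentrality at most $n\delta^2/\var(Y)$. When $\eps$ is of order $L^{-1/2}$ this is of order $n/L$, whereas estimands that differ by fixed amounts give order $n$. The remainder can still be detected in a large enough sample, as~\cite{TT2026} observes for the benign case, but it is a vanishing fraction of the genetic signal.

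\section{Without a control function: disagreement requires reordering}
\label{sec:stable}

Condition~\ref{cond:cf} will rarely hold exactly, and we now drop it. In this section exposure is measured in percentiles, so that $A$ is uniform on $(0,1)$; the quantities $h,g,\gamma,\eps$ refer to this scale, and the $T_j$ are unchanged. We suppose that $\pr(G_j=k)\ge p_0>0$ for all $j,k$, and write $C$ for constants that depend only on $p_0$.

Stratifying on $T_j$ may associate variant $j$ with the other variants, which is a form of collider bias. For a bounded function $\chi$ on $(0,1)$ with antiderivative $\Xi$, define the matrix $B(\chi)$, with zero diagonal, by
\[
B_{jk}(\chi)=\E\{X_jX_k\,\Xi(T_j)\}=\E\{\Xi(T_j)\cov(X_j,X_k\mid T_j)\},\qquad j\ne k.
\]
It is a function of the observed distribution, and it vanishes under Condition~\ref{cond:cf}. Differences in shape between the weights are measured by
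\[
W_{jk}(\chi)=\int_0^1\chi(a)\{g_j(a)g_k'(a)-g_k(a)g_j'(a)\}\dd a,
\]
which is zero when $g_j$ and $g_k$ are proportional. Write $\|\cdot\|_F$ for the Frobenius norm and $\TV$ for total variation.

\begin{result}\label{res:identity}
For every first stage, every $L$ and every $\chi$ of bounded variation,
\begin{equation}\label{eq:identity}
\bigl\|W(\chi)-\{B(\chi)-B(\chi)^\top\}\bigr\|_F\le C\sqrt\eps\,\{\sup|\chi|+\TV(\chi)\}.
\end{equation}
\end{result}

\noindent As $\eps\to0$, the difference in shape between the weights therefore equals the antisymmetric part of the collider bias (Appendix~D). We measure that part in operator norm by
\[
D=\sup_{|\chi|\le1}\|B(\chi)-B(\chi)^\top\|_{\mathrm{op}}.
\]
We also need the vector $\nu$ with entries $\nu_j=\E\{X_jh(T_j,U)\}$. It is zero if $G_j\indep U\mid T_j$ for every $j$.

\begin{result}\label{res:stable}
Let $0<\eta<1/2$, and suppose that $\|g(a)\|\ge\kappa>0$ on $[\eta,1-\eta]$.

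(i) Let $\vartheta$ be the largest angle between $g(a)$ and $g(1/2)$ over this range, capped at $45^\circ$. Then
\begin{equation}\label{eq:angle}
\tan\vartheta\le\frac{2D}{\kappa^2}+\frac{C\sqrt\eps}{\kappa^3}.
\end{equation}

(ii) If \eqref{eq:model} holds with $|h'|,|h''|\le M$, then
\begin{equation}\label{eq:stable}
\|\Gamma-\bar\theta\gamma-\alpha\|\le\|\nu\|+CM\Bigl(\frac D{\kappa^2}+\frac{\sqrt\eps}{\kappa^3}+\eta^{3/2}\Bigr),\qquad
\bar\theta=\frac{\E\{\|g(A)\|\,h'(A,U)\}}{\E\|g(A)\|}.
\end{equation}

(iii) Suppose that $A=A(G)$ for potential exposures $A(z)$ that are, jointly with $U$, independent of $G$. Let $r_j$ be the smaller of the Spearman correlations of $A(0,G_{-j})$ with $A(1,G_{-j})$ and with $A(2,G_{-j})$, and put $R^2=\sum_j(1-r_j)/6$. Then $D\le2R$ and $\|\nu\|\le MR$.
\end{result}

\noindent Apart from relevance, Result~\ref{res:stable} assumes no model for the first stage and allows any gene--environment interaction (Appendix~E). For a polygenic exposure with no near-barriers, nonlinearity and effect heterogeneity alone cannot make valid variants disagree appreciably. The variants must also change the ordering of individuals, and the bound is linear in the amount $R$ by which they do so. Table~\ref{tab:routes} compares the available routes to homogeneity.

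\begin{table}[htbp]\centering\footnotesize
\caption{Conditions under which valid variants share an estimand.}
\label{tab:routes}
\begin{tabular}{p{2.5cm}p{4cm}p{4cm}p{3.7cm}}
\toprule
 & Outcome & First stage & Conclusion\\
\midrule
Hartwig et al.~\cite{Hartwig2026} & Linear in each stratum & Strength uncorrelated with the causal slope & Exact homogeneity\\[3pt]
Benign case~\cite{TT2026} & Smooth & Location shift & Ratios agree to leading order\\[3pt]
Result~\ref{res:main} & Bounded slope & A control function for each variant; no barrier & Total error at most $16\Delta\eps$\\[3pt]
Result~\ref{res:stable} & Two bounded derivatives & Relevance over a range of doses & Total error controlled by $R$ as $\eps,\eta\to0$\\
\bottomrule
\end{tabular}
\end{table}

\section{What exposure data can check, and what hybrid designs can learn}

Inequality \eqref{eq:angle} can be read in reverse, as $D\ge\kappa^2\tan(\vartheta)/2-C\sqrt\eps/\kappa$. The angle $\vartheta$ and the strength $\kappa$ are functions of the associations of single variants with thresholds of exposure, and $\eps$ is a function of their effects on its quantiles. If the vector of threshold associations changes direction across doses by more than the remainder allows, then Condition~\ref{cond:cf} is false, and $R\ge D/2$ bounds the amount of reordering from below. This requires neither outcome data nor estimates of interactions between variants. Rejection does not prove that a stratified analysis of a particular outcome is biased. It shows that stratification unbalances other variants, which matters whenever those variants affect the outcome directly.

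The hybrid design of~\cite{TT2026} recovers the dose-response by regressing $\Gamma$ on the vectors $\cov\{X,\Phi(A)\}$ for several transforms $\Phi$. It needs these vectors to point in different directions. Taking $Y=\Phi(A)$ in Result~\ref{res:main} shows that under Conditions~\ref{cond:cf} and~\ref{cond:bar} each of them lies within $O(\eps)$ of a multiple of $\gamma$, provided $\Phi'$ is bounded. The design then carries no more information about curvature, in order of magnitude, than one variant carries about the slope. For a polygenic exposure without barriers, the differences between weights that make the hybrid design informative are thus evidence against variant-wise control functions.

\section{Discussion}

The single-variant formulas of~\cite{TT2026} are unaffected by our results, but their implications for many variants change. When a control function is a property of each variant's first stage and there is no barrier, the benign case is essentially forced, after a change of scale. The pooled estimate for a polygenic exposure then has a stable causal meaning without linearity. Substantial heterogeneity points to pleiotropy or to variants that reorder individuals.

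The same rigidity shows that rank preservation is more demanding than it appears. The doubly ranked method was introduced to relax the constant genetic effect assumed by the residual method~\cite{Burgess2014,Tian2023}. By Proposition~\ref{prop:scores}, if its assumption holds for each of two independent scores that raise exposure, then the assumption of the residual method holds for a transformed exposure.

We suggest that analysts first examine whether threshold associations are parallel across doses. If they are, nonlinearity of the population curve is a poor explanation for heterogeneity, although effect modification, through $\nu$, remains possible. If they are not, a hybrid design has information to use, and rank preservation should not be assumed by default.

There are limitations. The variants are independent, and the bounds say little about exposures dominated by a locus of large effect. The constant 16 has not been optimized and will be conservative at present numbers of variants. We do not know whether $\sqrt\eps$ is the right order in Results~\ref{res:identity} and~\ref{res:stable}. The part of Condition~\ref{cond:cf} that concerns $U$ cannot be checked from genotype and exposure data, and we have not developed sampling theory for the part that can.

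\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\noindent The $X_j$ are orthonormal, so Bessel's inequality gives $\|\E(X\zeta)\|^2\le\var(\zeta)\le\E(\zeta^2)$ for every square-integrable $\zeta$. We use this repeatedly. Products of maps denote composition.

\section{The additive scale: proofs of Result~\ref{res:scale} and Proposition~\ref{prop:scores}}

\paragraph{Commutation.} Each $\phi_{jk}$ is an increasing homeomorphism of $I$, $\phi_{j0}$ is the identity, and $|\phi_{jk}-\phi_{jl}|\le\eps$. Since $T_j\indep G_j$, Condition~\ref{cond:cf} is equivalent to $G_j\indep(T_j,U,G_{-j})$. Hence $\pr(T_j\le t\mid G=z)=F\{Q_j(t\mid z_j)\mid z\}$ does not depend on $z_j$. Taking $t=F_j(a\mid0)$ gives
\[
F\{\phi_{jk}(a)\mid k,z_{-j}\}=F(a\mid0,z_{-j}).
\]
Let $z$ have entries $k$ at $j$, $l$ at $i$ and zero elsewhere. Using this identity twice, in either order,
\[
F\{\phi_{jk}\phi_{il}(a)\mid z\}=F(a\mid0,\dots,0)=F\{\phi_{il}\phi_{jk}(a)\mid z\}.
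\]
Strict monotonicity of $F(\cdot\mid z)$ proves (i).

Define $A_0$ by $A=\phi_{1G_1}\cdots\phi_{LG_L}(A_0)$. The factors commute and $\phi_{jG_j}^{-1}(A)=Q_j(T_j\mid0)$, so $A_0$ is a function of $(T_j,G_{-j})$ for each $j$. Thus $G_j\indep(A_0,U,G_{-j})$ for each $j$, and therefore $G\indep(A_0,U)$.

\paragraph{Some variant moves every dose.} Let $\mathcal G_j$ be the group generated by $\phi_{j1}$ and $\phi_{j2}$. Let $E_j$ be the set of points fixed by all of $\mathcal G_j$, which is closed in $I$. Condition~\ref{cond:bar} says that $\bigcap_jE_j$ is empty. We claim that some $E_j$ is empty.

Suppose that none is, and assume inductively that $E=E_1\cap\dots\cap E_{j-1}$ is nonempty. By commutation $E$ is invariant under $\mathcal G_j$. Take $x\in E$ and $y\in E_j$. If $x\le y$, the orbit $\mathcal G_jx$ lies in $E$ and is bounded above by $y$. Its supremum belongs to $E$ and is fixed by $\mathcal G_j$. If $x>y$, use the infimum. So $E\cap E_j$ is nonempty, and induction contradicts Condition~\ref{cond:bar}. Relabel the variants so that $E_1$ is empty.

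\paragraph{The scale.} Put $\phi=\max(\phi_{11},\phi_{11}^{-1},\phi_{12},\phi_{12}^{-1})$, the pointwise maximum. This is an increasing homeomorphism of $I$ with
\[
a<\phi(a)\le a+\eps,\qquad \phi^{-1}\le\phi_{1k}\le\phi.
\]
Increasing maps preserve maxima, so $\phi$ commutes with $\phi_{jk}$ for $j\ge2$. Fix $a_0\in I$. As $\phi$ has no fixed point, $\phi^n(a_0)$ tends to the endpoints of $I$ as $n\to\pm\infty$. Let $\tau$ map $[a_0,\phi(a_0)]$ linearly onto $[0,1]$, and extend it by $\tau\{\phi(a)\}=\tau(a)+1$. Then $\tau$ is an increasing bijection onto $\R$, and $\psi=\tau^{-1}$ satisfies
\begin{equation}\label{eq:unit}
\psi(x+1)-\psi(x)\le\eps\quad\text{for all }x.
\end{equation}

\paragraph{Translation numbers.} Let $f$ be an increasing homeomorphism of $\R$ with $f(x+1)=f(x)+1$. Poincar\'e showed that $\rot(f)=\lim_n\{f^n(x)-x\}/n$ exists and does not depend on $x$~\cite{Ghys2001}. Any two values of the displacement $f(x)-x$ differ by at most one, and $\rot(f)$ is a limit of averages of displacements. Hence
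\begin{equation}\label{eq:rot}
|f(x)-x-\rot(f)|\le1\quad\text{for all }x.
\end{equation}
If two such maps $f_1,f_2$ commute, then $(f_1f_2)^n=f_1^nf_2^n$. Applying \eqref{eq:rot} to $f_1^n$ and $f_2^n$ and dividing by $n$ gives $\rot(f_1f_2)=\rot(f_1)+\rot(f_2)$.

For $j\ge2$ the maps $f_{jk}=\tau\phi_{jk}\psi$ are of this kind. Put $b_j(k)=\rot(f_{jk})$ for $j\ge2$, and $b_1=0$. The composition $f_{2G_2}\cdots f_{LG_L}$ has translation number $S=\sum_jb_j(G_j)$, and we apply \eqref{eq:rot} once, to the whole composition. Variant 1 changes $\tau$ by at most one further unit. With $V=\tau(A_0)$ we obtain $|\tau(A)-V-S|\le2$, and \eqref{eq:unit} gives \eqref{eq:scale}. The construction of $\tau$ and the $b_j$ used only the maps $\phi_{jk}$. \qed

\paragraph{Proof of Proposition~\ref{prop:scores}.} In the additive model $T_1$ is a function of $V+\mu_2(Z_2)$, so $Z_1\indep(T_1,U,Z_2)$. The same holds for $Z_2$, which gives Condition~\ref{cond:cf}.

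Conversely, define maps $\phi_{jz}$ as before, relative to a reference value of each score, and let $\mathcal G_j$ be the group they generate. The commutation argument applies, because continuity extends its identities from almost all score values to all of them. So $\mathcal G_1$ and $\mathcal G_2$ commute. Since $z\mapsto\phi_{jz}(a)$ is continuous and strictly increasing, all orbits of $\mathcal G_j$ are open. As $I$ is connected, each group is transitive. An element of $\mathcal G_2$ that fixes $a$ fixes $\mathcal G_1a=I$, so $\mathcal G_2$ acts freely.

H\"older's theorem~\cite{Ghys2001} states that a group of increasing homeomorphisms acting freely on an open interval, ordered by the image of a point $a_0$, is isomorphic as an ordered group to a subgroup of $(\R,+)$. Here that subgroup is order-isomorphic to $I$ through $f\mapsto f(a_0)$. It is thus dense and has the least upper bound property, so it equals $\R$. The resulting increasing bijection $\tau:I\to\R$ conjugates $\mathcal G_2$ to the group of all translations. A map that commutes with all translations is a translation, so $\tau\phi_{jz}=\tau+\mu_j(z)$ for $j=1,2$. Finally, $V=\tau(A)-\mu_1(Z_1)-\mu_2(Z_2)$ is a function of $(T_1,Z_2)$ and also of $(T_2,Z_1)$. Independence follows as it did for $A_0$. \qed

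\section{The common estimand: proof of Result~\ref{res:main}}

\begin{lemma}\label{lem:stein}
Let $S=\sum_jb_j(G_j)$ have positive variance, and suppose that $|b_j(k)-b_j(l)|\le b$ for all $j,k,l$. There is a random variable $S^*$, whose distribution depends only on that of $S$, such that every continuously differentiable $H$ with $|H'|\le\Lambda$ satisfies
\[
\bigl\|\cov\{X,H(S)\}-\E\{H'(S^*)\}\cov(X,S)\bigr\|\le4\Lambda b.
\]
\end{lemma}

\begin{proof}
The statement is invariant under affine changes of $S$. We may therefore assume that $S_j=b_j(G_j)$ has mean zero and variance $\sigma_j^2$, with $\sum_j\sigma_j^2=1$ and $|S_j|\le b$. Let $N$ be standard normal, with density $f_N$ and distribution function $F_N$. The Stein equation $f'(x)-xf(x)=H(x)-\E H(N)$ has the solution
\[
f(x)=-\int H'(s)K(x,s)\dd s,\qquad K(x,s)=\frac{F_N(x\wedge s)\{1-F_N(x\vee s)\}}{f_N(x)},
\]
which satisfies $|f'|\le\Lambda$ and $|f''|\le2\Lambda$~\cite[Lemma~2.4]{CGS2011}. For $H(x)=x$ the solution is $f=-1$, so $K(x,\cdot)$ is a probability density. Let $S^*$ have density $\E K(S,\cdot)$. Then $\E f(S)=-\E H'(S^*)$.

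Fix a unit vector $v$, and put $Z=v^\top X$, $Z^{(j)}=Z-v_jX_j$ and $S^{(j)}=S-S_j$. Since $\E Z=0$,
\begin{equation}\label{eq:steinsplit}
\E\{ZH(S)\}=\E\{Zf'(S)\}-\sum_j\E\{S_jZ^{(j)}f(S)\}-\sum_jv_j\E\{X_jS_jf(S)\}.
\end{equation}
Expand $f(S)$ about $S^{(j)}$ and use independence. The $j$th term of the first sum is $\sigma_j^2\E\{Z^{(j)}f'(S^{(j)})\}$, with error at most $\Lambda\E|S_j|^3\,\E|Z^{(j)}|\le\Lambda b\sigma_j^2$. Moreover $\E\{Z^{(j)}f'(S^{(j)})\}=\E\{Zf'(S^{(j)})\}$, which is within $2\Lambda b$ of $\E\{Zf'(S)\}$. The first two terms on the right of \eqref{eq:steinsplit} therefore cancel up to $3\Lambda b$. In the last sum,
\[
\bigl|\E\{X_jS_jf(S)\}-\E(X_jS_j)\E f(S)\bigr|=\bigl|\cov\{X_jS_j,f(S)-f(S^{(j)})\}\bigr|\le b\Lambda\sigma_j,
\]
and $\sum_j|v_j|\sigma_j\le1$. Hence $|\E\{ZH(S)\}-\E\{H'(S^*)\}\cov(Z,S)|\le4\Lambda b$. Take the supremum over $v$.
\end{proof}

\paragraph{The bound \eqref{eq:main}.} Use the notation of Appendix~A, and put $h_\theta(a,u)=h(a,u)-\theta a$. By \eqref{eq:model},
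\[
\Gamma-\theta\gamma-\alpha=\E\{Xh_\theta(A,U)\},
\]
and $|h_\theta'|\le\Delta$ whenever $\theta$ is an average of slopes. Let $b=\max_{j,k,l}|b_j(k)-b_j(l)|$. If $b=0$, then $|A-A_0|\le2\eps$ and $\E\{Xh_\theta(A_0,U)\}=0$. Bessel's inequality gives the bound $2\Delta\eps$, with $\pi$ the distribution of $(A,U)$.

Suppose that $b=b_j(k)-b_j(l)>0$. By \eqref{eq:unit} and \eqref{eq:rot}, $\psi\{y+b_j(k)\}$ is within $\eps$ of $\phi_{jk}\{\psi(y)\}$ for every $y$, and likewise for $l$. Since $|\phi_{jk}-\phi_{jl}|\le\eps$, it follows that $\psi(x+b)-\psi(x)\le3\eps$ for every $x$. The moving average $\tilde\psi(x)=b^{-1}\int_{-b/2}^{b/2}\psi(x+s)\dd s$ therefore satisfies
\[
0<\tilde\psi'\le3\eps/b,\qquad|\tilde\psi-\psi|\le3\eps/2.
\]
Put $\tilde A=\tilde\psi(V+S)$, so that $|A-\tilde A|\le7\eps/2$ by \eqref{eq:scale}. Take $S^*$ from Lemma~\ref{lem:stein}, independent of $(V,U)$, and define
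\begin{equation}\label{eq:theta}
\theta=\frac{\E[\tilde\psi'(V+S^*)\,h'\{\tilde\psi(V+S^*),U\}]}{\E\{\tilde\psi'(V+S^*)\}}.
\end{equation}
This is the integral of $h'$ against a probability measure $\pi$ that does not depend on $h$.

Let $H(s)=\E[h_\theta\{\tilde\psi(V+s),U\}]$. Then $H$ is continuously differentiable, $|H'|\le3\Delta\eps/b$, and $\E H'(S^*)=0$ by \eqref{eq:theta}. Since $(V,U)\indep G$, Lemma~\ref{lem:stein} gives
\[
\|\E\{Xh_\theta(\tilde A,U)\}\|=\|\cov\{X,H(S)\}\|\le12\Delta\eps.
\]
By Bessel's inequality, replacing $\tilde A$ by $A$ changes this vector by at most $7\Delta\eps/2$. The total is less than or equal to $16\Delta\eps$.

\paragraph{Sharpness.} Let $L$ be even, with half the variants $\mathrm{Binomial}(2,1/4)$ and half $\mathrm{Binomial}(2,3/4)$. Put $S_j=L^{-1/2}(G_j-\E G_j)$, $A=U+\sum_jS_j$ with $U$ standard normal, and $Y=\cos A$. Both conditions hold, $\eps=2L^{-1/2}$, $\Delta=2$, $\alpha=0$, and the $\gamma_j$ are all equal. Let $c_j=\E e^{\mathrm iS_j}$. The $S_j$ in the two halves have distributions that are reflections of each other, so
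\[
\Gamma_j=e^{-1/2}|c_j|^{L-2}\operatorname{Re}\{\bar c_j\E(X_je^{\mathrm iS_j})\}
\]
has the same magnitude and opposite signs in the two halves. Thus $\Gamma$ is orthogonal to $\gamma$. The factor $|c_j|^{L-2}$ has a positive limit. The real part equals $-\E(X_jS_j^2)/2+O(L^{-3/2})$, which is of exact order $1/L$ because the genotypes are skewed. Hence $\min_\theta\|\Gamma-\theta\gamma\|=\|\Gamma\|$ is of exact order $\eps$. \qed

\paragraph{Barriers.} Without Condition~\ref{cond:bar}, each component $J$ of $I\setminus\bigcap_jE_j$ is invariant under every $\phi_{jk}$. So $A\in J$ if and only if $A_0\in J$. Given this event, $G$ keeps its distribution and its independence of $(A_0,U)$, and the maps have no common fixed point in $J$. The preceding argument therefore applies conditionally on the event. Multiply its conclusion by $\pr(A\in J)$ and sum over $J$. Individuals with $A_0\in\bigcap_jE_j$ have $A=A_0$ and contribute nothing.

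\section{Pooled and robust estimands}

Restricting \eqref{eq:main} to $\cS$ gives $\Gamma_{\cS}=\theta\gamma_{\cS}+\alpha_{\cS}+e$ with $\|e\|\le\delta$. As in~\cite{TT2026}, we treat $\gamma$ as known and take the sampling variance of each standardized outcome association to be $\var(Y)/n$. The precision weights are then $\lambda_j=\gamma_j^2/\|\gamma_{\cS}\|^2$, and $\theta_{\mathrm{IVW}}=\gamma_{\cS}^\top\Gamma_{\cS}/\|\gamma_{\cS}\|^2$. When $\alpha_{\cS}=0$, the Cauchy--Schwarz inequality gives \eqref{eq:ivw}, and the noncentrality of $Q$ is $n\min_c\|\Gamma_{\cS}-c\gamma_{\cS}\|^2/\var(Y)\le n\delta^2/\var(Y)$.

Valid variants with $|\theta_j-\theta|>r$ have total weight at most $\delta^2/(r\|\gamma_{\cS}\|)^2$. If this is less than $q-1/2$, more than half of all weight lies within $r$ of $\theta$, and so does the weighted median.

On the standardized scale, MR-Egger regresses $\Gamma_{\cS}$ on $\gamma_{\cS}$ and the vector of genotype standard deviations. Let $\gamma_{\cS}^\perp\ne0$ be the residual of the first regressor on the second. The slope is $\theta+(\gamma_{\cS}^\perp)^\top(\alpha_{\cS}+e)/\|\gamma_{\cS}^\perp\|^2$, which gives the stated bound.

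\section{Weights and collider bias: proof of Result~\ref{res:identity}}

Let $u_j(a,k)=a-F_j(a\mid k)$, so that $T_j=A-u_j(A,G_j)$. The values $F_j(t\mid k)$ average to $t$ over genotypes, so $t$ lies between the smallest and the largest of the $Q_j(t\mid k)$. Taking $t=F_j(a\mid k)$ shows that $|u_j|\le\eps\le1$. We may assume that $\eps>0$.

The variable $u_j(a,G_j)$ is the projection of $\ind(A>a)$ on the mean-zero functions of $G_j$. These spaces are orthogonal for different $j$. Bessel's inequality, applied to the indicator of an interval, gives
\begin{equation}\label{eq:incr}
\sum_j\max_k\{u_j(a,k)-u_j(a',k)\}^2\le|a-a'|/p_0,\qquad\sum_j\max_ku_j(a,k)^2\le1/p_0.
\end{equation}
Also $|X_j|\le p_0^{-1/2}$ and $g_j(a)=\E\{X_ju_j(a,G_j)\}$. Define $w_j(a,G_j)=X_ju_j(a,G_j)-g_j(a)$. For fixed $a$ it has mean zero and is bounded by $C\eps$. It satisfies the first inequality in \eqref{eq:incr} with $C$ in place of $1/p_0$.

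\begin{lemma}\label{lem:dec}
For any random variable $\zeta$ with $|\zeta|\le1$,
\[
\sum_j[\E\{\zeta w_j(A,G_j)\}]^2+\sum_{j\ne k}[\E\{\zeta X_kw_j(A,G_j)\}]^2\le C\eps.
\]
\end{lemma}

\begin{proof}
Divide $(0,1)$ into $m=\lceil1/\eps\rceil$ equal cells $J_i$ with midpoints $a_i$, and let $\bar A$ be the midpoint of the cell containing $A$. Put $e_j=w_j(A,G_j)-w_j(\bar A,G_j)$, so that $\sum_je_j^2\le C/m$. The functions $1,X_1,\dots,X_L$ are orthonormal. By Bessel's inequality for each $j$, the array of expectations with $e_j$ in place of $w_j$ has sum of squares at most $\sum_j\E e_j^2\le C/m$.

What remains is the sum over $i$ of the arrays of inner products of $\zeta\ind(A\in J_i)$ with the functions $w_j(a_i,G_j)$ and $X_kw_j(a_i,G_j)$. For fixed $i$, split these functions into three families: those with one index, those with $j<k$, and those with $j>k$. Within each family the functions are orthogonal and have norms at most $C\eps$. The $i$th array thus has Euclidean norm at most $C\eps m^{-1/2}$. The whole array has norm at most $C(m^{-1/2}+\eps m^{1/2})\le C\sqrt\eps$.
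\end{proof}

Now write $\Xi(T_j)=\Xi(A)-\chi(A)u_j(A,G_j)+\rho_j$. Then $|\rho_j|\le|u_j(A,G_j)|\,\omega(A)$, where $\omega(a)$ is the variation of $\chi$ on $[a-\eps,a+\eps]\cap(0,1)$. We have $\omega\le\TV(\chi)$ and $\int\omega\le2\eps\TV(\chi)$. Bessel's inequality in $k$ and \eqref{eq:incr} give
\[
\sum_{j,k}\{\E(X_kX_j\rho_j)\}^2\le\sum_j\E(X_j^2\rho_j^2)\le C\,\E\{\omega(A)^2\}\le C\eps\TV(\chi)^2.
\]
For $j\ne k$,
\[
B_{jk}(\chi)=\E\{X_jX_k\Xi(A)\}-\E\{X_k\chi(A)g_j(A)\}-\E\{X_k\chi(A)w_j(A,G_j)\}+\E(X_kX_j\rho_j).
\]
The first term is symmetric in $j$ and $k$. Since $A$ is uniform, $g_k$ is absolutely continuous with $g_k'(a)=-\E(X_k\mid A=a)$, so the second term, with its sign, is $\int\chi g_jg_k'$. By Lemma~\ref{lem:dec} and the preceding display, the last two terms form a matrix of Frobenius norm at most $C\sqrt\eps\{\sup|\chi|+\TV(\chi)\}$. Subtracting the transpose proves \eqref{eq:identity}. \qed

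\section{Arbitrary first stages: proof of Result~\ref{res:stable}}

Bessel's inequality gives $\|g(a)\|^2\le a(1-a)$, so $\kappa\le1/2$. For any unit vector $v$, the function $v^\top g$ has total variation $\E|\E(v^\top X\mid A)|\le1$.

\paragraph{Part (i).} Assume that $\vartheta>0$, and put $e=g(1/2)/\|g(1/2)\|$. By continuity there is a point $a_1\in[\eta,1-\eta]$, nearest to $1/2$, at which the angle between $g$ and $e$ equals $\vartheta$. Let $J$ be the interval between $1/2$ and $a_1$. Let $v$ be the unit vector along the component of $g(a_1)$ orthogonal to $e$, and put $x=e^\top g$ and $y=v^\top g$. On $J$ we have $x\ge\kappa/\sqrt2$. The function $\chi=\ind_J/x^2$ therefore has $\sup|\chi|\le2/\kappa^2$ and $\TV(\chi)\le C/\kappa^3$. Moreover,
\[
|e^\top W(\chi)v|=\Bigl|\int_J\frac{xy'-yx'}{x^2}\dd a\Bigr|=\frac{y(a_1)}{x(a_1)}=\tan\vartheta.
\]
By Result~\ref{res:identity}, the left side is at most $2D/\kappa^2+C\sqrt\eps/\kappa^3$.

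\paragraph{Part (ii).} Taylor's theorem gives $h(A,U)=h(T_j,U)+h'(A,U)u_j(A,G_j)+\rho_j$, with $|\rho_j|\le M\eps|u_j(A,G_j)|/2$. By \eqref{eq:incr}, $\sum_j\{\E(X_j\rho_j)\}^2\le CM^2\eps^2$. Multiply the expansion by $X_j$, take expectations, and apply Lemma~\ref{lem:dec} with $\zeta=h'(A,U)/M$. With $s(a)=\E\{h'(A,U)\mid A=a\}$, this yields
\[
\Bigl\|\Gamma-\alpha-\nu-\int_0^1s(a)g(a)\dd a\Bigr\|\le CM\sqrt\eps.
\]
We have $\gamma=\int g$, and $\int(s-\bar\theta)\|g\|=0$ by the definition of $\bar\theta$. Hence
\[
\int sg-\bar\theta\gamma=\int(s-\bar\theta)\,(g-\|g\|e),\qquad|s-\bar\theta|\le2M.
\]
On $[\eta,1-\eta]$ the vector $g-\|g\|e$ has norm at most $2\|g\|\tan\vartheta\le\tan\vartheta$. This holds also when the cap on $\vartheta$ binds, because then $\tan\vartheta=1$. Outside that range its norm is at most $2\{a(1-a)\}^{1/2}$, which integrates to at most $8\eta^{3/2}/3$. Part (i) now gives \eqref{eq:stable}.

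\paragraph{Part (iii).} Let $T_j(k)=F_j\{A(k,G_{-j})\mid k\}$, so that $T_j=T_j(G_j)$. Each $T_j(k)$ is uniform, so $\E[\{T_j(k)-T_j(0)\}^2]\le(1-r_j)/6$. The $T_j(k)$, $U$ and $G_{-j}$ are jointly independent of $G_j$. Hence
\[
\E[X_j^2\{T_j-T_j(0)\}^2]\le(1-r_j)/6.
\]
The same independence, with $\E X_j=0$, gives for $k\ne j$
\[
B_{jk}(\chi)=\E\bigl(X_kX_j[\Xi(T_j)-\Xi\{T_j(0)\}]\bigr),\qquad\nu_j=\E\bigl(X_j[h(T_j,U)-h\{T_j(0),U\}]\bigr).
\]
For $|\chi|\le1$, Bessel's inequality in $k$ gives $\|B(\chi)\|_F^2\le R^2$, so $D\le2R$. Jensen's inequality gives $\|\nu\|^2\le M^2R^2$. \qed

\begin{thebibliography}{99}\small
\bibitem{Burgess2013} Burgess S, Butterworth A, Thompson SG. Mendelian randomization analysis with multiple genetic variants using summarized data. \emph{Genet Epidemiol} 2013;37:658--665.
\bibitem{Bowden2015} Bowden J, Davey Smith G, Burgess S. Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. \emph{Int J Epidemiol} 2015;44:512--525.
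\bibitem{Bowden2016} Bowden J, Davey Smith G, Haycock PC, Burgess S. Consistent estimation in Mendelian randomization with some invalid instruments using a weighted median estimator. \emph{Genet Epidemiol} 2016;40:304--314.
\bibitem{Hartwig2026} Hartwig FP, Davies NM, Davey Smith G. Towards more plausible point-identifying assumptions in two-sample Mendelian randomization. arXiv:2609.30640, 2026.
\bibitem{TT2026} Tchetgen Tchetgen EJ. What does two-sample Mendelian randomization estimate when the exposure--outcome relationship is nonlinear? arXiv:2610.05134, 2026.
\bibitem{AGI2000} Angrist JD, Graddy K, Imbens GW. The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. \emph{Rev Econ Stud} 2000;67:499--527.
\bibitem{Kasy2011} Kasy M. Identification in triangular systems using control functions. \emph{Econometric Theory} 2011;27:663--671.
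\bibitem{MTW2021} Mogstad M, Torgovitsky A, Walters CR. The causal interpretation of two-stage least squares with multiple instrumental variables. \emph{Am Econ Rev} 2021;111:3663--3698.
\bibitem{DongShen2018} Dong Y, Shen S. Testing for rank invariance or similarity in program evaluation. \emph{Rev Econ Stat} 2018;100:78--85.
\bibitem{Frandsen2018} Frandsen BR, Lefgren LJ. Testing rank similarity. \emph{Rev Econ Stat} 2018;100:86--91.
\bibitem{Hamilton2024} Hamilton FW, Hughes DA, Spiller W, Tilling K, Davey Smith G. Non-linear Mendelian randomization: detection of biases using negative controls with a focus on BMI, vitamin D and LDL cholesterol. \emph{Eur J Epidemiol} 2024;39:451--465.
\bibitem{Dai2024} Dai B, Li C, Xue H, Pan W, Shen X. Inference of nonlinear causal effects with application to TWAS with GWAS summary data. \emph{Proc Mach Learn Res} 2024;236:793--826.
\bibitem{LuceTukey1964} Luce RD, Tukey JW. Simultaneous conjoint measurement: a new type of fundamental measurement. \emph{J Math Psychol} 1964;1:1--27.
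\bibitem{Sverdlov2017} Sverdlov S, Thompson E. Combinatorial methods for epistasis and dominance. \emph{J Comput Biol} 2017;24:267--279.
\bibitem{Ghys2001} Ghys \'E. Groups acting on the circle. \emph{Enseign Math} 2001;47:329--407.
\bibitem{LiDuan1989} Li K-C, Duan N. Regression analysis under link violation. \emph{Ann Stat} 1989;17:1009--1052.
\bibitem{GoldsteinWei2019} Goldstein L, Wei X. Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. \emph{Inf Inference} 2019;8:125--159.
\bibitem{ImbensNewey2009} Imbens GW, Newey WK. Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 2009;77:1481--1512.
\bibitem{Tian2023} Tian H, Mason AM, Liu C, Burgess S. Relaxing parametric assumptions for non-linear Mendelian randomization using a doubly-ranked stratification method. \emph{PLoS Genet} 2023;19:e1010823.
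\bibitem{Burgess2014} Burgess S, Davies NM, Thompson SG. Instrumental variable analysis with a nonlinear exposure--outcome relationship. \emph{Epidemiology} 2014;25:877--885.
\bibitem{CGS2011} Chen LHY, Goldstein L, Shao Q-M. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\end{thebibliography}

\end{document}
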